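# The Price of Merging: Averaged Keys Can Need Exponentially More KV Cache Entries to Preserve Attention Mass on Every Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Key-value (KV) cache merging replaces several keys by a weighted average and restores their attention mass with a multiplicity. This can be made lossless for one query. We ask how it compares, over a whole set of future queries, with the best compressed cache whose keys are unrestricted. We study one softmax head and the worst-case relative error in its attention mass, that is, its softmax normalizer.

We construct caches of $n$ tokens, with dimension and key norms polylogarithmic in $n$, for which $O(\log n)$ unrestricted entries preserve the mass up to $o(1)$ on the unit ball of queries. They also preserve the output when the values are bounded. In contrast, any cache with keys in the convex hull of the original keys needs $n^{1-o(1)}$ entries to preserve the mass within a prescribed constant factor, whatever positive multiplicities and values it uses.

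We also prove a converse. Suppose that the keys have norm at most $R$ and that $m$ unrestricted entries achieve mass error $\varepsilon\le1/5$ on the ball. Then ordinary merging into $(1+4R/\varepsilon)^m$ groups achieves mass error $O(\varepsilon)$ and, for bounded values, output error $O(\sqrt\varepsilon)$. For fixed $\varepsilon$ and polynomially bounded keys, the price of merging is therefore exponential in $m$, with the exponent determined up to a logarithmic factor. Over arbitrary compact convex query sets, it is doubly exponential.

## 1 Introduction

A language model that decodes from a long context spends much of its memory on the KV cache. Eviction saves memory by deleting entries. Merging tries to keep more information by combining them.

KeepKV (Tian et al. 2025) gave merging an exact guarantee. Each entry carries a multiplicity, called its *votes*, and two entries can be combined without changing the attention mass or output at the current query. This removes the loss of mass that the authors call *Attention Sag*. For later queries, they bound the effect of a merge in terms of the error in predicted attention scores.

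That analysis leaves open how far merging can go. Suppose that the merge candidates, weights and votes are all chosen optimally. If a cache has an accurate small representation, can merging produce one of comparable size? A positive answer would justify searching only among merges. A negative answer would identify a loss that better similarity measures and score predictors cannot remove.

We answer this question for one attention head whose mass must be preserved on every query in a convex set. Merging can always reach a size that depends only on the optimal size and the accuracy, at a constant-factor cost in mass error. However, that size can be exponentially larger than the optimum. Our contributions are the following.

- **A barrier for all key averaging.** We construct caches on which $O(\log n)$ unrestricted entries suffice over the unit ball, while averaged keys require $n^{1-o(1)}$ entries. The lower bound allows arbitrary positive votes and arbitrary values. It extends to KeepKV's rescaled keys when the rescaling factors are nonnegative.
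- **A guarantee independent of dimension and context length.** Any $m$-entry approximation of the attention mass on a compact convex set yields a merge whose size depends only on $m$ and the error. One partition works for all bounded values. Eviction has no such guarantee, even for $m=1$ and with freely chosen votes.
- **Nearly matching rates.** At fixed accuracy, the price of merging lies between $e^{\Omega(m)}$ and $e^{O(m\log m)}$ on the ball when key norms are at most $m^2$. Over arbitrary compact convex query sets, it is $\exp(\exp(m^{1+o(1)}))$.

These are asymptotic worst-case results. We report no experiments and make no claim that trained models produce our examples.

## 2 Related Work

**Eviction and merging.** H2O (Zhang et al. 2023) and SnapKV (Li et al. 2024) retain original keys. CaM (Zhang et al. 2024) also modifies their values. D2O (Wan et al. 2024) and KVMerger (Wang et al. 2024) form convex combinations of keys. Multiplicities appear in ToMe (Bolya et al. 2023) and KeepKV. The anchored merge used below is the one-slot tangent merge of MoMA (Ying et al. 2026), whose authors also show that it never overestimates attention mass.

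**Fitted caches.** Cartridges (Eyuboglu et al. 2025) train keys and values directly. Attention Matching (Zweiger et al. 2026) fits a compact cache to both attention outputs and attention mass. Our lower bound shows that freedom in the keys can give an exponential saving that freedom in the votes and values cannot.

**Compression bounds.** Liberty, Andoni and Kleiner (2026) give nearly optimal worst-case sizes for subsets that approximate attention on a ball of queries. Chen et al. (2026) give nearly tight space bounds for streaming attention in several parameter regimes. Haverbeck et al. (2026) determine minimax rates under a query distribution and attain them by reweighting original tokens. These works compare worst cases over classes of caches. We compare two forms of compression on the same cache, and we know of no earlier bound for this comparison between averaged and unrestricted keys.

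**Mathematical tools.** The loss of variation caused by averaging within groups is studied by Boedihardjo, Strohmer and Vershynin (2024). Grouping by rounded likelihood ratios is a classical idea from approximate sufficiency (Le Cam 1986). We also use the Gilbert–Varshamov construction, the Gibbs variational principle, standard concentration and entropy inequalities (Boucheron, Lugosi and Massart 2013), and the cell count for hyperplane arrangements (Matoušek 2002).

## 3 Methodology

### 3.1 Preliminary: Attention with Votes

A cache is a finite list of entries $(p_i,k_i,v_i)$ with votes $p_i>0$. We absorb the attention temperature into the keys. The mass, attention distribution and output at a query $q$ are

$$
Z(q)=\sum_i p_i e^{q\cdot k_i},\qquad
A_i(q)=\frac{p_i e^{q\cdot k_i}}{Z(q)},\qquad
o(q)=\sum_i A_i(q)v_i .
$$

Original values satisfy $\|v_i\|\le1$. Norms are Euclidean unless marked otherwise, and primes refer to a compressed cache. On a query set $Q$, its **mass error** and **output error** are

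$$
\sup_{q\in Q}\left|\ln\frac{Z'(q)}{Z(q)}\right|
\qquad\text{and}\qquad
\sup_{q\in Q}\|o'(q)-o(q)\|.
$$

Our main query set is the unit ball. It also models bounded drift around a current query $q_0$: for queries $q_0+Bu$ with $\|u\|\le1$, replace $k_i$ by $B^\top k_i$ and $p_i$ by $p_ie^{q_0\cdot k_i}$.

Mass matters because decoding appends entries that compete with the compressed ones.

**Lemma 1.** *Suppose $|\ln(Z'(q)/Z(q))|>\varepsilon$. One can append the same entry, with a unit-norm value, to both caches so that their outputs at $q$ differ by more than $\frac12\tanh(\varepsilon/2)$.*

We call a compressed cache **averaged** if all its keys lie in the convex hull of the original keys. Its positive votes and its values are unrestricted. This class contains the result of every sequence of evictions, convex key merges, vote changes and value changes. One token may contribute to many entries.

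All proofs are in Appendix A.

### 3.2 The Limits of Eviction and Merging

**The cost of eviction.** We first record that merging can have an unbounded advantage over eviction.

**Proposition 2.** *Fix $\varepsilon>0$. For infinitely many $n$, there is an $n$-entry cache whose average, stored as one entry, has mass and output error $o(1)$ on the unit ball. Every cache that uses only original keys and has mass error at most $\varepsilon$ on the ball needs $n^{1-o(1)}$ entries.*

**The cost of averaging.** Our main result gives a similar barrier for merging itself.

**Theorem 3.** *Fix any $\varepsilon>0$. For infinitely many $n$, there are a cache of $n$ entries with unit votes, a query set $Q$, and a set $\mathcal T\subset Q$ of at most $2n$ queries with the following properties. The dimension is $O(\log^3 n)$ and the key norms are $O(\log^2 n)$.*

1. *For every choice of original values of norm at most one, some cache with $m$ entries has mass and output error $o(1)$ on $Q$.*
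2. *Every averaged cache with mass error at most $\varepsilon$ on $\mathcal T$ has at least $n^{1-o(1)}$ entries.*

*One can take $Q$ to be the unit ball and $m=O(\log n)$. With another cache, one can take $Q$ compact and convex and $m=(\log\log n)^{1+o(1)}$. The constants and rates may depend on $\varepsilon$.*

The construction gives each content key two parts. The first is a codeword, which queries can test one symbol at a time. The second is a long *fingerprint* that has almost no effect on the full cache, because each token carries so little weight.

A small cache needs entries with large votes, and a large vote makes a fingerprint visible. Averaging many keys suppresses their fingerprints, but it also destroys their codewords. An unrestricted cache can sample a few codewords and delete their fingerprints. On queries where this sample is inaccurate, $O(\log n)$ sink keys dominate both caches.

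KeepKV multiplies each averaged key by a scalar, so its keys can leave the convex hull. This does not avoid the barrier.

**Corollary 4.** *With polylogarithmic key norms, the unit-ball case of Theorem 3 remains true when compressed keys may be arbitrary real multiples of points in the convex hull.*

**Remark 5.** Corollary 4 covers all nonnegative linear combinations of original keys. It therefore covers every sequence of KeepKV merges with nonnegative rescaling factors. Such a factor is positive, for example, when the two logits used in the merge have the same nonzero sign.

### 3.3 Method: Simulating a Small Cache by Merging

**Anchored merges.** Partition the entries into groups, and give each group $G$ an anchor query $q_G$. Let $\pi_G$ be $A(q_G)$ conditioned on $G$. Replace the group by

$$
k_G=\sum_{i\in G}\pi_G(i)k_i,\qquad
v_G=\sum_{i\in G}\pi_G(i)v_i,\qquad
p_G=e^{-q_G\cdot k_G}\sum_{i\in G}p_ie^{q_G\cdot k_i}.
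\tag{1}
$$

This preserves the group's contribution at its anchor. It uses the same averaging weights as KeepKV, but puts the mass correction in the vote. With $q_G=0$, it is ordinary vote-weighted averaging and the votes add.

For these merges, Attention Sag controls the output error at every query.

**Lemma 6.** *For a distribution $\alpha$ on the groups, write $\pi^\alpha=\sum_G\alpha_G\pi_G$. Every anchored merge satisfies*

$$
\ln\frac{Z(q)}{Z'(q)}=\min_\alpha \mathrm{KL}\big(\pi^\alpha\,\|\,A(q)\big)\ge0,
\qquad
\|o'(q)-o(q)\|\le\sqrt{2\ln\frac{Z(q)}{Z'(q)}} .
$$

**Extending to all future queries.** The next theorem assumes only that the scalar function $Z$ can be compressed.

**Theorem 7.** *Let $0<\varepsilon\le1/5$, and let $Q$ be compact and convex. Suppose that some $m$-entry cache has mass error at most $\varepsilon$ on $Q$. Then an anchored merge of the original cache has mass error at most $40\varepsilon$ and output error at most $9\sqrt\varepsilon$ on $Q$. Its groups and anchors do not depend on the values. The number of groups can be bounded by*

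1. *$(1+4R/\varepsilon)^m$, with all anchors zero, if $Q$ is the unit ball and the original keys have norm at most $R$;*
2. *$\exp(O(m^2\ln(m/\varepsilon)))$ if $Q$ is the unit ball;*
3. *$\exp(\exp(O(m\ln(m/\varepsilon))))$ in general.*

*The implied constants are absolute.*

**The price of merging.** Fix $0<\varepsilon\le1/5$, and consider all caches that have an $m$-entry approximation with mass error at most $\varepsilon$. For each, take the smallest averaged cache with mass error at most $40\varepsilon$. The *price of merging* is the supremum of these sizes.

**Corollary 8.** *As $m\to\infty$, the price of merging has the following bounds.*

| Queries and original keys | Lower bound | Upper bound |
|---|---|---|
| Unit ball, key norms at most $m^2$ | $e^{\Omega(m)}$ | $e^{O(m\log m)}$ |
| Unit ball, arbitrary keys | $e^{\Omega(m)}$ | $e^{O(m^2\log m)}$ |
| Worst compact convex set, arbitrary keys | $\exp(\exp(m^{1-o(1)}))$ | $\exp(\exp(O(m\log m)))$ |

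## 4 Conclusion

When attention mass must be preserved on a whole convex set of queries, merging has a guarantee that eviction lacks: its size can be bounded in terms of the optimal size and the accuracy alone. That bound is necessarily exponential on the ball and doubly exponential over general convex sets. The obstruction comes from averaging the keys, so it survives any improvement in candidates, weights, votes or values. In our example, it disappears once token reduction is combined with deleting a subspace of the keys.

## Appendix A: Theoretical Analysis

### A.1 Attention Mass and Output Perturbation

**Proof of Lemma 1.** Append an entry with mass $Z=Z(q)$ at $q$ and value $u$ or $-u$, where $\|u\|=1$. Switching the sign changes the original output by $u$ and the compressed output by $2Zu/(Z+Z')$. For at least one sign, the outputs therefore differ by at least

$$
\frac12\left|1-\frac{2Z}{Z+Z'}\right|
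=\frac12\tanh\left(\frac12\left|\ln\frac{Z'}Z\right|\right).\qquad\blacksquare
$$

**Proof of Lemma 6.** Equation (1) gives

$$
\ln\big(p_Ge^{q\cdot k_G}\big)=\sum_{i\in G}\pi_G(i)\ln\frac{p_ie^{q\cdot k_i}}{\pi_G(i)}.
$$

The groups are disjoint, so

$$
\mathrm{KL}(\pi^\alpha\|A(q))=\mathrm{KL}(\alpha\|A'(q))+\ln\frac{Z(q)}{Z'(q)}.
$$

The minimum is attained at $\alpha=A'(q)$. For this choice, $o'(q)=\sum_i\pi^\alpha(i)v_i$. Hence $\|o'(q)-o(q)\|\le\|\pi^\alpha-A(q)\|_1$, and Pinsker's inequality gives the second claim. $\blacksquare$

### A.2 Fingerprints and the Cost of Eviction

**Lemma 9.** *Let $\rho$ be a sufficiently large integer and let $N\ge\rho^6e^\rho$. There are unit vectors $y_1,\dots,y_N\in\mathbb R^{\rho^3}$ such that*

$$
\frac1N\sum_{i=1}^N\big|e^{\rho h\cdot y_i}-1\big|\le\frac4{\sqrt\rho}
\qquad\text{for all }\|h\|\le1.
\tag{2}
$$

**Proof.** Choose all coordinates independently and uniformly from $\{\pm\rho^{-3/2}\}$. Fix $h$ and put $Y=\rho h\cdot y_i$. Then $\mathbb Ee^Y\ge1$ and $\mathbb Ee^{2Y}\le e^{2/\rho}$, so $\mathbb E(e^Y-1)^2\le4/\rho$.

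Thus $|e^Y-1|$ has mean at most $2/\sqrt\rho$ and variance at most $4/\rho$, and it is bounded by $e^\rho$. By Bernstein's inequality, its empirical mean exceeds $3/\sqrt\rho$ with probability at most

$$
\exp\left(-\frac{N/\rho}{8/\rho+\frac23e^\rho/\sqrt\rho}\right)\le e^{-\rho^5}.
$$

The unit ball has an $e^{-2\rho}$-net of size $e^{O(\rho^4)}$. By a union bound, some choice of the vectors works on the whole net. The left side of (2) is $\rho e^\rho$-Lipschitz on the ball, which proves (2). $\blacksquare$

**Proof of Proposition 2.** Use $n=\lceil\rho^6e^\rho\rceil$ keys $\rho y_i$ with unit votes. By (2), $Z=(1+o(1))n$ throughout the ball.

For the mean key $\bar k$, Jensen's inequality gives $e^{q\cdot\bar k}\le1+o(1)$ on the ball, so $\|\bar k\|=o(1)$. Merging everything at anchor zero therefore has mass error $o(1)$. Lemma 6 bounds its output error.

Now take a cache that uses original keys and has mass error at most $\varepsilon$. Query zero forces its total vote to be at least $e^{-\varepsilon}n$. Query $y_i$ forces the vote on key $\rho y_i$ to be at most $2ne^{\varepsilon-\rho}$. It needs at least $e^{\rho-2\varepsilon}/2=n^{1-o(1)}$ entries. $\blacksquare$

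### A.3 The Cache in Theorem 3

Fix $\varepsilon$, let the integer $\rho$ tend to infinity, and set

$$
b=\lceil24e^{2\varepsilon}\rceil,\quad
\ell=6b\rho,\quad
D=b\ell,\quad
N=D\lceil\rho^6e^\rho\rceil,\quad
\sigma=\sqrt{\ln\ln\rho}.
$$

**Codewords.** A uniformly random word in $[b]^\ell$ agrees with a fixed word in at least $2\ell/b$ positions with probability at most $e^{-\ell/(3b)}=e^{-2\rho}$, by the Chernoff bound. Since $N\le e^{2\rho}$, greedy selection gives $N$ words that pairwise agree in at most $2\ell/b$ positions.

Encode word $i$ as $x_i\in\{0,1\}^D$, using one coordinate for each position-symbol pair. Each $x_i$ has exactly $\ell$ ones. Take the fingerprints $y_i$ from Lemma 9.

**Keys.** We work in $\mathbb R^D\times\mathbb R\times\mathbb R^{\rho^3}$. Write $\mathbf 1$ for the all-ones vector and $e_j$ for a standard basis vector.

| Type | Key | Copies |
|---|---|---|
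| Content, $i\in[N]$ | $(\sigma x_i,\ 0,\ \rho y_i)$ | $1$ |
| Sink $0$ | $(4\sigma\mathbf 1,\ 4\sigma,\ 0)$ | $N$ |
| Sink $j\in[D]$ | $(-D^2e_j,\ 0,\ 0)$ | $N/D$ |

In the **ball case**, we use all $n=3N$ entries and let $Q$ be the unit ball. In the **convex case**, we use only the $n=N$ content entries and set

$$
Q=\{(u,g,h):\ \|(u,g,h)\|\le1,\ \|u\|_1\le1\}.
$$

In both cases, $\ln n=(1+o(1))\rho$, the dimension is $O(\rho^3)$, and all key norms are at most $D^2=O(\rho^2)$.

**Test queries.** The set $\mathcal T\subset Q$ consists of

$$
0,\qquad t_j=\tfrac12(e_j,-1,0)\quad(j\in[D]),\qquad (0,0,y_i)\quad(i\in[N]).
$$

In Sections A.4 and A.5, we divide all votes of both caches by $N$. This changes neither error. The content entries then have total vote $1$, sink $0$ has total vote $1$, and each other sink has total vote $1/D$.

### A.4 A Small Unrestricted Cache

We prove part 1 of Theorem 3. Put $\tilde v_i=(1,v_i)$, so that $\|\tilde v_i\|\le\sqrt2$, and let

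$$
s=\lceil e^{32\sigma}\ln D\rceil=(\ln\rho)^{1+o(1)}.
$$

**Sampling.** Draw $s$ content indices independently and uniformly. Write $\mathbb E_S$ for the sample average and $\mathbb E_N$ for the average over all content entries.

For $t\ge0$ and $\beta\in[D]^t$, let $x^\beta=\prod_{a=1}^t x_{\beta_a}$. The quantity $\|(\mathbb E_S-\mathbb E_N)[x^\beta\tilde v]\|$ has expectation at most $\sqrt{2/s}$. By the bounded-differences inequality, it exceeds its expectation by $z$ with probability at most $e^{-sz^2/4}$.

Take $z=4\sqrt{(t+1)\ln D/s}$. Since $\sum_{t\ge0}D^tD^{-4(t+1)}<1$, some sample satisfies

$$
\|(\mathbb E_S-\mathbb E_N)[x^\beta\tilde v]\|\le6\sqrt{t+1}\,e^{-16\sigma}
$$

for all $t$ and $\beta$. Expanding the exponential and using $\sqrt{t+1}\le2^t$ gives

$$
\|(\mathbb E_S-\mathbb E_N)[e^{\sigma u\cdot x}\tilde v]\|
\le6e^{2\sigma\|u\|_1-16\sigma}
\qquad\text{for all }u.
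\tag{3}
$$

**The compressed cache.** For each sampled index $i$, store key $(\sigma x_i,0,0)$, value $v_i$ and vote $1/s$. In the ball case, also merge the copies of each sink by adding their votes and averaging their values. These sink merges are exact at every query.

The size is $s+D+1=O(\log n)$ in the ball case and $s=(\log\log n)^{1+o(1)}$ in the convex case.

**Error.** At $q=(u,g,h)$, the difference between $(Z',Z'o')$ and $(Z,Zo)$ is

$$
\Delta=\mathbb E_S[e^{\sigma u\cdot x}\tilde v]-\mathbb E_N[e^{\sigma u\cdot x+\rho h\cdot y}\tilde v].
$$

It suffices to show that $\|\Delta\|=o(Z)$ uniformly on $Q$. This bounds the mass error directly, and it bounds the output error because

$$
o'-o=\frac{(Z'o'-Zo)-(Z'-Z)o}{Z'}.
$$

First suppose that $\|u\|_1\le5$. Equations (2) and (3) give

$$
\|\Delta\|\le6e^{-6\sigma}+\frac{4\sqrt2\,e^{5\sigma}}{\sqrt\rho},
\qquad Z\ge\tfrac12e^{-5\sigma}.
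$$

Thus $\|\Delta\|/Z=O(e^{-\sigma})$. This settles the convex case.

Now suppose that $\|u\|_1>5$. By (2), $\|\Delta\|\le4e^{\sigma\|u\|_1}$. There are two possibilities.

- If $\mathbf1\cdot u\ge\|u\|_1/2$, then sink $0$ has mass at least $e^{2\sigma\|u\|_1-4\sigma}$.
- Otherwise, the negative coordinates of $u$ have total magnitude greater than $\|u\|_1/4$. Some $u_j$ is then below $-\|u\|_1/(4D)$, and sink $j$ has mass at least $D^{-1}e^{D\|u\|_1/4}$.

For large $\rho$, both quantities are at least $e^{\sigma\|u\|_1+\sigma}$. Hence $\|\Delta\|/Z\le4e^{-\sigma}$. Since $\sigma\to\infty$, part 1 follows. $\blacksquare$

### A.5 The Lower Bound for Averaged Keys

We prove part 2 of Theorem 3. Consider an averaged cache with mass error at most $\varepsilon$ on $\mathcal T$. Its entry $r$ has vote $p'_r$, and its key is the mean of the original keys under some probability distribution $\pi_r$. Query zero gives

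$$
\sum_r p'_r\le3e^\varepsilon.
\tag{4}
$$

Define

$$
z_r=\sum_{i\text{ content}}\pi_r(i)x_i\in[0,1]^D,
\qquad \tau=\sigma^{-1/2}.
$$

Call coordinate $j$ *sharp* for $r$ if $z_{r,j}\ge1-\tau$, and let $S_r$ be the number of sharp coordinates. For large $\rho$ we have $\tau<1/2$. Each position then has at most one sharp symbol, so $S_r\le\ell$.

**Step 1: entries with many sharp coordinates carry constant total vote.** At query $t_j$, every sink has logit at most zero and content entry $i$ has logit $\sigma x_{i,j}/2$. Compressed entry $r$ therefore has logit at most $\sigma z_{r,j}/2$.

Each codeword has $\ell$ ones, so $\sum_j Z(t_j)\ge\ell e^{\sigma/2}$. It follows that

$$
e^{-\varepsilon}\ell e^{\sigma/2}
\le\sum_jZ'(t_j)
\le\sum_rp'_r\left(S_re^{\sigma/2}+De^{\sigma(1-\tau)/2}\right).
$$

Using (4), $D=b\ell$ and $\sigma\tau\to\infty$, we obtain

$$
\sum_rp'_r\frac{S_r}{\ell}\ge e^{-\varepsilon}-o(1).
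$$

Entries with $S_r<4\ell/b$ contribute at most $12e^\varepsilon/b\le e^{-\varepsilon}/2$ to this sum. Hence

$$
\sum_{r:\,S_r\ge4\ell/b}p'_r\ge\tfrac12e^{-\varepsilon}-o(1).
\tag{5}
$$

**Step 2: each such entry is concentrated on one token.** Fix $r$ with $S_r\ge4\ell/b$, and draw two original entries independently from $\pi_r$. Call a sharp coordinate *missed* unless both draws are content entries with a one in that coordinate. The expected number of missed coordinates is at most $2\tau S_r$.

Unless the two draws are the same content entry, at most $2\ell/b\le S_r/2$ sharp coordinates are not missed. By Markov's inequality, the draws are therefore the same content entry with probability at least $1-4\tau$. Thus

$$
\max_{i\text{ content}}\pi_r(i)\ge\sum_{i\text{ content}}\pi_r(i)^2\ge1-4\tau.
$$

**Step 3: each such entry has a tiny vote.** Let $i$ attain this maximum. At the test query $(0,0,y_i)$, entry $r$ has logit at least $\rho(1-8\tau)$. By (2), the original mass at this query is at most $4$. Therefore

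$$
p'_r\le4e^{\varepsilon-\rho(1-8\tau)}.
$$

Together with (5), this requires at least $e^{(1-o(1))\rho}=n^{1-o(1)}$ entries. $\blacksquare$

### A.6 Rescaled Keys

**Proof of Corollary 4.** Take the ball instance for tolerance $2\varepsilon$, with its original unit votes. Let $R=D^2$, which bounds the key norms, and note that $n\le e^R$.

Append a coordinate equal to $H=R^3+R$ to every original key and every key of the small cache. This multiplies all their attention terms by a common factor, so part 1 still holds. Add the two unit queries along the new axis to $\mathcal T$.

Consider a cache with mass error at most $\varepsilon$ on the enlarged test set. Write its keys as $\lambda_r(\kappa_r,H)$, where $\lambda_r\in\mathbb R$ and $\kappa_r$ lies in the old convex hull. We may assume that it has at most $n$ entries. The two new queries imply

$$
p'_r\le ne^{\varepsilon-|\lambda_r-1|H}.
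$$

At any old test query, entry $r$ therefore has mass at most $ne^{\varepsilon+R-|\lambda_r-1|R^3}$.

Delete the entries with $|\lambda_r-1|\ge R^{-3/2}$. Their total mass at an old test query is at most $n^2e^{\varepsilon+R-R^{3/2}}=o(1)$, whereas $Z\ge1$ there. For the remaining entries, replacing $\lambda_r$ by $1$ changes each old test logit by at most $R^{-1/2}$.

We obtain an averaged cache with mass error at most $2\varepsilon$ on the old test set. Theorem 3 now applies. $\blacksquare$

### A.7 Error Bounds for Anchored Merging

We first give a sufficient condition for a merge to be accurate at one query.

**Lemma 10.** *Let $0<\varepsilon\le1/5$, and fix an anchored merge and a query $q$. Suppose that a positive probability vector $a$ and a union $E$ of groups satisfy:*

- *$\mathrm{KL}(a\|A(q))\le8\varepsilon$ and $a(E)\le\varepsilon$;*
- *within each group $G$ outside $E$, the ratios $a_i/\pi_G(i)$ differ by a factor of at most $e^\varepsilon$.*

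*Then $\ln(Z(q)/Z'(q))\le38\varepsilon$.*

**Proof.** Set $\alpha_G=a(G)/(1-a(E))$ outside $E$ and $\alpha_G=0$ inside $E$. Write $\pi=\pi^\alpha$. For $i\notin E$,

$$
e^{-\varepsilon}a_i\le\pi_i\le\frac{e^\varepsilon}{1-\varepsilon}a_i\le e^{3\varepsilon}a_i\le2a_i.
$$

Let $f_i=A_i(q)/a_i$ and $\psi_i=f_i-1-\ln f_i\ge0$. Then $\sum_i a_i\psi_i=\mathrm{KL}(a\|A(q))\le8\varepsilon$. The inequality $f_i\le2+2\psi_i$ gives $\sum_{i\in E}A_i(q)\le18\varepsilon$. Consequently,

$$
\begin{aligned}
\mathrm{KL}(\pi\|A(q))
&=\sum_i\pi_i\ln\frac{\pi_i}{a_i}+\sum_i\pi_i\psi_i+1-\sum_i\pi_if_i\\
&\le3\varepsilon+16\varepsilon+1-e^{-\varepsilon}(1-18\varepsilon)
\le38\varepsilon.
\end{aligned}
$$

Lemma 6 completes the proof. $\blacksquare$

**Proof of Theorem 7.** We construct partitions that satisfy Lemma 10 at every $q\in Q$. Lemma 6 then gives both error bounds.

Put $\Lambda=\ln Z$. We use the identity

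$$
\mathrm{KL}(A(q_0)\|A(q))=\Lambda(q)-\Lambda(q_0)-\nabla\Lambda(q_0)\cdot(q-q_0).
\tag{6}
$$

Its right side is unchanged if an affine function is subtracted from $\Lambda$.

Write the mass of the given $m$-entry cache as $\widehat Z(q)=\sum_{j=1}^m e^{h_j(q)}$, where each $h_j$ is affine. Let $U$ be the span of its keys and $P$ the orthogonal projection onto $U$. Then $\dim U\le m$.

When $Q$ is the unit ball, it contains $Pq$ and the reflection $\bar q=2Pq-q$ whenever it contains $q$. Each $h_j$ takes the same value at these three points.

**Part 1.** Cover the radius-$R$ ball of $U$ by at most $(1+4R/\varepsilon)^m$ balls of radius $\varepsilon/2$. Assign each entry to a ball containing $Pk_i$, and merge each resulting group at anchor zero.

Given $q$, take $a=A(Pq)$ and $E=\varnothing$. Within a group, $a_i/p_i$ varies by a factor of at most $e^\varepsilon$. By (6),

$$
\mathrm{KL}(a\|A(q))+\mathrm{KL}(a\|A(\bar q))
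=\Lambda(q)+\Lambda(\bar q)-2\Lambda(Pq)\le4\varepsilon.
$$

Both divergences are nonnegative, so Lemma 10 applies.

**Parts 2 and 3, step 1: query cells.** Let $T=\lceil\varepsilon^{-1}\ln(m/\varepsilon)\rceil$. Choose an index $j_*$ and, for each $j$, an interval $I_j$ from

$$
[0,\varepsilon],\ [\varepsilon,2\varepsilon],\ \dots,\ [(T-1)\varepsilon,T\varepsilon],\ [T\varepsilon,\infty).
$$

These choices define the cell

$$
\{q\in Q:\ h_{j_*}(q)-h_j(q)\in I_j\text{ for all }j\}.
$$

The nonempty cells $Q_1,\dots,Q_M$ are compact and convex. They cover $Q$, and $M\le m(T+1)^m$.

On one cell, put $W=\sum_j e^{h_j-h_{j_*}}\ge1$. Any two points $q,q'$ of the cell satisfy

$$
W(q')\le e^\varepsilon W(q)+me^{-T\varepsilon}\le e^{2\varepsilon}W(q).
$$

Since $|\Lambda-\ln\widehat Z|\le\varepsilon$, the function $F=\Lambda-h_{j_*}$ varies by at most $4\varepsilon$ on the cell.

**Step 2: anchors.** We choose $q_c\in Q_c$ so that

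$$
\mathrm{KL}(A(q_c)\|A(q))\le8\varepsilon\qquad\text{for all }q\in Q_c.
\tag{7}
$$

For general $Q$, let $q_c$ minimize $F$ on $Q_c$. Then $\nabla F(q_c)\cdot(q-q_c)\ge0$ for $q\in Q_c$, and (6) gives (7).

For the ball, let $q_c$ minimize $F$ on $Q_c\cap U$. This set is nonempty because $Q_c$ is preserved by $q\mapsto Pq$. The cell is also preserved by $q\mapsto\bar q$. The two divergences from $A(q_c)$ to $A(q)$ and $A(\bar q)$ sum to

$$
F(q)+F(\bar q)-2F(q_c)-2\nabla F(q_c)\cdot(Pq-q_c)\le8\varepsilon.
$$

Thus (7) again holds, now with every anchor in $U$.

**Step 3: groups.** Let $T'=\lceil\varepsilon^{-1}\ln(M/\varepsilon)\rceil$. For entry $i$, let $c(i)$ be the least index that maximizes $A_i(q_c)$, and define

$$
L_i(c)=\min\left\{T',\ \left\lfloor\frac1\varepsilon\ln\frac{A_i(q_{c(i)})}{A_i(q_c)}\right\rfloor\right\}.
$$

Group the entries by the label $(c(i),L_i(1),\dots,L_i(M))$, and use $q_{c(i)}$ as the group's anchor.

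For $q\in Q_c$, take $a=A(q_c)$ and $E=\{i:L_i(c)=T'\}$. This set is a union of groups, and

$$
a(E)\le\frac{\varepsilon}{M}\sum_i\max_{c'}A_i(q_{c'})\le\varepsilon.
$$

In every other group, the numbers $\ln(a_i/A_i(q_{c(i)}))$ lie in one interval of length $\varepsilon$. Together with (7), this verifies the conditions of Lemma 10.

**Step 4: counting.** There are at most $M(T'+1)^M$ labels. Since $\ln M=O(m\ln(m/\varepsilon))$, this proves part 3.

For the ball, a label is determined by which of the $J=M^2(T'+1)$ inequalities

$$
(q_{c'}-q_c)\cdot k_i-\Lambda(q_{c'})+\Lambda(q_c)\ge t\varepsilon
\qquad(c,c'\in[M],\ t\in\{0,\dots,T'\})
$$

hold. All anchors lie in $U$, so each nontrivial inequality is a half-space condition on $Pk_i$. We may shift the boundaries slightly so that they contain no projected key, without changing any truth value.

An arrangement of $J$ hyperplanes in dimension at most $m$ has at most $\sum_{j\le m}\binom Jj\le(J+1)^m$ regions. This is $\exp(O(m^2\ln(m/\varepsilon)))$, which proves part 2. $\blacksquare$

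**Proof of Corollary 8.** Anchored merges are averaged caches, so Theorem 7 gives the upper bounds.

For the lower bounds, use the construction of Section A.3 with tolerance $40\varepsilon$. Choose the largest $\rho$ for which the cache in Section A.4 has at most $m$ entries. Its mass error is at most $\varepsilon$ when $m$ is large.

In the ball case, $\rho=\Theta(m)$ and the key norms are at most $D^2\le m^2$. In the convex case, $\ln\rho=m^{1-o(1)}$. Section A.5 requires $e^{(1-o(1))\rho}$ averaged entries in each case. $\blacksquare$

## Appendix B: Additional Discussion

### B.1 Limitations and Future Work

Theorem 3 requires accuracy on every test query. It gives no lower bound on average error under a query distribution. It also concerns attention mass, which Lemma 1 converts to output error after one entry is appended. We do not prove an output-only lower bound for a cache that is never extended. The construction converges slowly and gives no useful numerical bound at current context lengths.

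The lower bounds do not cover negative votes or general linear combinations of keys. Trained keys, projected keys and the sigma-point keys of MoMA can therefore fall outside their scope.

The proof of Theorem 7 uses the small cache as an input. It does not give an efficient algorithm for finding that cache. On the ball with unrestricted key norms, it remains open whether the factor $m^2$ in the exponent can be reduced to $m$, up to logarithms.

### B.2 Comparison with the Guarantees of KeepKV

Our results are consistent with those of KeepKV. Its single-step theorem concerns one known query, and its multi-step bound assumes accurate score predictions for the entries involved in a merge. Theorem 3 concerns one compressed cache that must serve many queries. Its lower bound holds even when all those queries are given to the compressor in advance, so it cannot be overcome by better prediction.
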